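\documentclass[a4paper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[skip=5pt plus1pt,indent=0pt]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
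\DeclareMathOperator{\Arg}{Arg}

\title{The Critical Memory Exponent for the Turnpike Property of Monotone Mean Field Games on the Torus with Small Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long time behavior of discounted mean field games whose coefficients depend on the entire past of a player and on the law of the past of the population. The state lies in a torus and is driven by additive Brownian noise, actions are compact, and the Hamiltonian is strongly concave. The interaction is Lasry-Lions monotone and Lipschitz in total variation, and the coefficients are bounded and may be discontinuous in the path. Suppose that the influence of the past beyond lag $s$ is $O(s^{-\gamma})$. If $\gamma>1$, then for all small discount rates there is a unique invariant equilibrium, and the law of the whole future of any equilibrium converges to it in total variation at the rate $t^{-(\gamma-1)/2}$. This rate is optimal in the class considered. At $\gamma=1$ the conclusion fails: we construct one monotone game with quadratic control cost which, at every sufficiently small discount rate, has a continuum of invariant equilibria and a periodic equilibrium that does not converge.
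\end{abstract}

\tableofcontents

\section{Introduction}
A discounted mean field game \cite{LL,HMC} has two kinds of equilibria: those that start from a prescribed distribution, and invariant ones. In applications one usually computes the second kind and reads it as the long run of the first. Carmona, Tangpi and Zhang \cite{CTZ} construct both in the probabilistic weak formulation, and they leave open whether the first converge to the second \cite[Section 1.3.3]{CTZ}. Their infinite horizon game is path dependent, while their invariant game needs Markovian coefficients. For players with memory, the limit itself therefore remains to be constructed. We treat both questions for monotone games on the torus and find how much memory the convergence can withstand.

\subsection{Generalities on the long time behavior of mean field games}
Convergence to an invariant equilibrium is called the turnpike property. For second order monotone games it goes back to Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP}. The closest results to ours are those of Cardaliaguet and Porretta \cite{CP} and Cirant and Porretta \cite{CiP}. They prove that, on the torus and for small discount rates, the invariant equilibrium is unique and attracts exponentially fast. More recent long time results cover small interactions without monotonicity \cite{CCDE}, fractional diffusion \cite{EJP} and common noise \cite{CMY}. For smooth potential games with quadratic cost, H\"ofer \cite{Hofer} shows that all limit points of equilibria are invariant, at every discount rate. In all of these works the coefficients depend on the current state only.

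Memory enters models through habits, delays and reputation, and it has long been known to complicate optimal growth, see Ryder and Heal \cite{RH}. In that literature, patience yields turnpike theorems \cite{Scheinkman} and impatience permits cycles \cite{BN}. Ergodic control of one path dependent diffusion is studied by Lin, Lise and Touzi \cite{LLT}, and uncontrolled mean field dynamics with memory by Le Meur \cite{LeMeur} under contraction conditions. We know of no earlier turnpike theorem for a general class of path dependent mean field games.

We measure memory by variations, as in the thermodynamic formalism. There, summable variations give a unique Gibbs state \cite{Ruelle,Walters}, while Dyson's models have phase transitions for variations as small as $O(1/s)$ \cite{Dyson,FS}. We find the same critical exponent. The failure has a different cause, however: in our counterexample every individual player forgets the past, and only the population does not.

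\subsection{Framework of the paper}
We use the weak formulation of \cite{CL,CTZ}, in which a control changes the law of the state through Girsanov's Theorem. To make a path dependent game time homogeneous, each player is given a history on $(-\infty,0]$, and the mean field at time $t$ is the law of the history up to $t$. An invariant equilibrium is then a stationary process, in general not a Markov one.

Our setting is narrower than that of \cite{CTZ} in several respects. The state space is the torus, the volatility is the identity, and the population enters only through a separated reward that does not involve the law of the controls. Local couplings are not covered. On the other hand, the interaction and the memory may be arbitrarily strong. Only the decay of the memory is restricted.

\subsection{Summary of the results}
Within this framework we prove the following for monotone games.
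\begin{itemize}
\item If the memory is $O(s^{-\gamma})$ with $\gamma>1$, the turnpike property holds for all small discount rates, with constants that do not depend on the discount rate (Theorem \ref{thm:main}).
\item The rate is $t^{-(\gamma-1)/2}$, and some games attain it (Proposition \ref{prop:rate}). For finite memory the rate is exponential.
\item There is a game with memory $O(1/s)$ for which uniqueness of the invariant equilibrium and convergence both fail at every small discount rate (Theorem \ref{thm:critical}).
\end{itemize}

\subsubsection{Convergence to the invariant game}
The Lasry-Lions identity bounds the relative entropy of two equilibria by boundary terms and a term proportional to the discount rate $\lambda$, which has no favorable sign. In the Markovian theory this term is absorbed using the exponential decay of parabolic equations. Here the past is forgotten only at a polynomial rate, which need not be integrable.

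Instead we prove that optimally controlled processes satisfy a Gaussian concentration inequality, uniformly in $\lambda$ and in the horizon (Proposition \ref{prop:conc}). Such inequalities are known for chains whose transition kernels have summable variations \cite{CGT}, but our assumptions do not give this for the optimal drift. Concentration shows that a feature of the past at lag $2^k$ responds to a change of strategy with a gain of at most $2^{k/2}$. This gain is incurred twice, once in the reward and once in the players' reaction to it. An interaction of size $2^{-\gamma k}$ thus feeds back with strength $2^{(1-\gamma)k}$, which explains the threshold.

\subsubsection{The critical game}
At $\gamma=1$ every scale can feed back with the same large strength. Given $\lambda$, consider a delay of order $1/\lambda$. A player discounts the delayed consequences of an action, whereas the population feels them in full. This can turn a repulsive interaction into an effectively attractive one. We place such a mechanism at each dyadic scale and decouple the scales by a symmetry.

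The paper is organized as follows. Section \ref{sec:prelim} contains the setting and the statements. Section \ref{sec:control} studies loss of memory for one player, and Section \ref{sec:conc} proves concentration. The turnpike theorem is proved in Section \ref{sec:asym}, and the critical game is built in Section \ref{sec:critical}. Appendix \ref{app} treats well-posedness for a fixed initial law.

\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Notation}
Let $\T^d=\R^d/\mathbb{Z}^d$. The spaces $\CC=C((-\infty,0];\T^d)$ of histories and $\Omega=C(\R;\T^d)$ of paths carry the topology of locally uniform convergence. The canonical process on $\Omega$ is $X$, its history at time $t$ is $X^t=(X_{t+s})_{s\le0}$, and $\FF_t=\sigma(X^t)$. We use the same notation $x^t$ for $x\in\CC$ and $t\le 0$. A number is \emph{dyadic} if it belongs to $\{1,2,4,\dots\}$.

We write $x\sim_s y$ if $x=y$ on $[-s,0]$. For $g$ on $\CC$, let
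$$\osc g=\sup_{x,y}|g(x)-g(y)|,\qquad \var_s g=\sup_{x\sim_s y}|g(x)-g(y)|.$$
We say that $g$ has \emph{range} $\ell$ if $\var_\ell g=0$. The truncated history $x^{[\ell]}$ is $s\mapsto x_{s\vee(-\ell)}$.

We write $\langle g,\mu\rangle=\int g\,d\mu$ and $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, and $\HH$ denotes relative entropy. For $\mu,\nu\in\mathcal{P}(\CC)$, let $d_\ell(\mu,\nu)$ be the total variation distance between their marginals on $[-\ell,0]$. A maximal coupling of these marginals gives
\begin{equation}\label{eq:coupling}
|\langle g,\mu-\nu\rangle|\le\delta\osc g+(1-\delta)\var_\ell g\qquad\text{if } d_\ell(\mu,\nu)\le\delta\le1 .
\end{equation}

For a bounded random variable $S$, let $\|S\|_\QQ$ be the least $\sigma\ge0$ such that $\E^\QQ e^{r(S-\E^\QQ S)}\le e^{r^2\sigma^2/2}$ for all $r\in\R$. This is a seminorm by H\"older's inequality. It dominates the standard deviation and is at most $\frac12\osc S$ by Hoeffding's lemma. The variational formula for the entropy gives, as in \cite{BG},
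\begin{equation}\label{eq:BG}
|\E^\PP S-\E^\QQ S|\le\|S\|_\QQ\sqrt{2\HH(\PP,\QQ)} .
\end{equation}

\subsection{Probabilistic setup}
For $(t,x)\in\R\times\CC$, let $\WW_{t,x}$ be the law under which $X^t=x$ and $X$ is a Brownian motion after $t$. We write $dW$ for the increments of $X$ lifted to $\R^d$. As in \cite{CTZ}, null sets are added to the filtration only on finite horizons.

Let $A$ be a compact metric space and let $b:\CC\times A\to\R^d$ be bounded and Borel. A control is a progressively measurable $A$-valued process $\alpha$, and its drift is $\beta_s=b(X^s,\alpha_s)$. The law $\PP^\alpha_{t,x}$ has density $\mathcal{E}(\int_t^\cdot\beta_s\cdot dW_s)_T$ with respect to $\WW_{t,x}$ on $\FF_T$, for every $T\geq t$. For $\upsilon\in\mathcal{P}(\CC)$ we set $\PP^\alpha_\upsilon=\int\PP^\alpha_{0,x}\,\upsilon(dx)$.

\subsection{Mean field games with memory}
Let $f:\CC\times A\to\R$ and $F:\CC\times\mathcal{P}(\CC)\to\R$ be bounded and Borel, and let $\lambda>0$.

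\begin{definition}
A law $\PP\in\mathcal{P}(\Omega)$, with flow $\mu_t=\PP\circ(X^t)^{-1}$, is an equilibrium with initial law $\upsilon$ if $\PP=\PP^\alpha_\upsilon$ for a control $\alpha$ that maximizes
$$\alpha'\mapsto\E^{\PP^{\alpha'}_\upsilon}\left[\int_0^\infty e^{-\lambda t}\big(f(X^t,\alpha'_t)+F(X^t,\mu_t)\big)dt\right].$$
It is invariant if $\mu_t=\mu_0$ for all $t\ge0$, that is, if $X$ is stationary under $\PP$.
\end{definition}

Set $h(x,z,a)=f(x,a)+z\cdot b(x,a)$ and $H(x,z)=\sup_{a\in A}h(x,z,a)$.

\begin{assumption}[Standing assumptions]\label{as:stand}\leavevmode
\begin{itemize}
\item[(i)] $b$ and $f$ are bounded by $M$ and continuous in $a$.
\item[(ii)] There is $m>0$ such that, for all $x,z,a$ and every maximizer $\hat a$ of $h(x,z,\cdot)$,
$$H(x,z)-h(x,z,a)\ge m|b(x,a)-b(x,\hat a)|^2 .$$
\item[(iii)] $\langle F(\cdot,\mu)-F(\cdot,\nu),\mu-\nu\rangle\le0$ for all $\mu,\nu\in\mathcal{P}(\CC)$.
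\end{itemize}
\end{assumption}

Condition (ii) is the form of strong concavity that we use. It holds if $A$ is a convex subset of a Euclidean space, $b$ is affine in $a$ with bounded slope, and $f$ is uniformly strongly concave in $a$. Condition (iii) is Lasry-Lions monotonicity for rewards.

\begin{assumption}[Memory]\label{as:mem}
There are summable weights $w_k\ge0$, $k\ge0$, with the following properties, where $v(s)=\sum_{k:2^k>s}w_k$.
\begin{itemize}
\item[(i)] $\var_s b(\cdot,a)\le v(s)$ and $\var_s f(\cdot,a)\le v(s)$ for all $s\ge1$ and $a\in A$.
\item[(ii)] $F=\sum_kF_k$, where $F_k$ is Borel, $F_k(\cdot,\mu)$ has range $2^k$, and
$$|F_k|\le w_k,\qquad|F_k(x,\mu)-F_k(x,\nu)|\le w_k\,d_{2^k}(\mu,\nu).$$
\end{itemize}
\end{assumption}

The memory is \emph{of order} $\gamma>0$ if $w_k=O(2^{-\gamma k})$, so that $v(s)=O(s^{-\gamma})$. It is \emph{finite} if only finitely many weights are nonzero.

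The main example is $F(x,\mu)=-\int K(x,y)\mu(dy)$, where $K$ is bounded and Borel and
$$|K(x,y)-K(x',y')|\le Cs^{-\gamma}\qquad\text{if } x\sim_sx',\ y\sim_sy',\ s\geq 1 .$$
Telescoping the kernels $K(x^{[2^k]},y^{[2^k]})$ gives (ii) with memory of order $\gamma$, and $F$ is monotone if $K$ is positive semidefinite. For instance, Lipschitz dependence on a habit $\int_0^\infty(1+s)^{-1-\gamma}\phi(x_{-s})ds$, with $\phi$ bounded and Borel, produces memory of order $\gamma$. In this case $\gamma>1$ says that the habit has a finite mean lag.

\subsection{Main results}
Every initial law determines one equilibrium. This is the counterpart of \cite[Theorems 2.6 and 2.10]{CTZ} in our setting.

\begin{proposition}\label{prop:wp}
Under Assumptions \ref{as:stand} and \ref{as:mem}, for every $\lambda>0$ and $\upsilon\in\mathcal{P}(\CC)$ there is exactly one equilibrium with initial law $\upsilon$.
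\end{proposition}

\subsubsection{Convergence to the invariant game}
For $s>0$, $k\ge0$ and dyadic $L$, set
$$V(s)=\int_s^\infty v(r)dr=\sum_kw_k(2^k-s)^+,\qquad r_k=\sqrt{V(2^{k-1})},\qquad\eps(L)=\sum_{k:2^k>L}r_k .$$

\begin{assumption}[Short memory]\label{as:short}
$\sum_kr_k<\infty$.
\end{assumption}

This holds for memory of order $\gamma>1$, in which case $\eps(L)=O(L^{-(\gamma-1)/2})$. It also holds if $v(s)=O(s^{-1}(\log s)^{-p})$ with $p>3$.

Let $\PP$ be an equilibrium with drift $\beta$, and let $\bar\PP$ be an invariant equilibrium with flow $\bar\mu$. Let $\bar\beta$ be the optimal drift against the constant flow $\bar\mu$, from the initial law of $\PP$. We measure the distance to $\bar\PP$ by
$$\mathcal{D}(t)=d_{TV}\Big(\PP\circ(X_{|[t,\infty)})^{-1},\bar\PP\circ(X_{|[t,\infty)})^{-1}\Big)+\Big(\E^\PP\int_t^\infty|\beta_s-\bar\beta_s|^2ds\Big)^{1/2}.$$
Both terms involve the entire future, without discounting.

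\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:stand}, \ref{as:mem} and \ref{as:short} hold. There are $\lambda_0,c,C>0$, depending only on $d,M,m$ and $(w_k)$, such that the following holds for every $\lambda\in(0,\lambda_0]$.
\begin{itemize}
\item[(i)] There is exactly one invariant equilibrium.
\item[(ii)] Every equilibrium satisfies $\mathcal{D}(t)\le C(e^{-ct/L}+\eps(L))$ for all $t\ge0$ and all dyadic $L$. In particular $\mathcal{D}(t)\to0$, exponentially fast if the memory is finite.
\item[(iii)] If the memory is of order $\gamma>1$, then every equilibrium satisfies
$$\mathcal{D}(t)\le C_\gamma(1+t)^{-(\gamma-1)/2},$$
where $C_\gamma$ depends only on $\gamma,d,M,m$ and $(w_k)$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:rate}
For each $\gamma>1$ there is a game satisfying these assumptions, with memory of order $\gamma$, and an initial law for which the total variation term of $\mathcal{D}(t)$ is at least $c(1+t)^{-(\gamma-1)/2}$ for all $t\ge0$ and $\lambda\in(0,\lambda_0]$, with $c>0$.
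\end{proposition}

\subsubsection{The critical game}

\begin{theorem}\label{thm:critical}
Let $d=1$, $A=[-1,1]$, $b(x,a)=a$ and $f(x,a)=-a^2/2$. There are a bounded, continuous, symmetric and positive semidefinite kernel $K$ and a number $\lambda_1>0$ with the following properties. The game with $F(x,\mu)=-\int K(x,y)\mu(dy)$ satisfies Assumptions \ref{as:stand} and \ref{as:mem} with memory of order $1$, and for every $\lambda\in(0,\lambda_1]$ it has
\begin{itemize}
\item[(i)] a continuum of invariant equilibria;
\item[(ii)] an equilibrium whose flow $(\mu_t)$ is periodic and does not converge weakly.
\end{itemize}
There is also such a kernel with finite memory for which (i) and (ii) hold for all $\lambda$ in some nondegenerate interval.
\end{theorem}

Thus, under Assumptions \ref{as:stand} and \ref{as:mem}, all games with memory of order $\gamma$ have the turnpike property at small discount rates if and only if $\gamma>1$. The last statement of Theorem \ref{thm:critical} shows that the restriction on $\lambda$ in Theorem \ref{thm:main} cannot be dropped, even for potential games with quadratic cost and finite memory. This contrasts with the Markovian result of \cite{Hofer}. We do not decide the case of a memory $o(1/s)$ that violates Assumption \ref{as:short}.

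\section{The control problem with memory}\label{sec:control}

\subsection{Optimal laws}\label{sec:bsde}
Let Assumption \ref{as:stand} hold and let $R:\R\times\CC\to\R$ be bounded and Borel. Consider the problem of maximizing the expectation of $\int_t^\infty e^{-\lambda(s-t)}(f(X^s,\alpha_s)+R_s(X^s))ds$ under $\PP^\alpha_{t,x}$, with value $u(t,x)$. We use the following facts from \cite[Theorem 2.1]{Royer} and \cite[Proposition 3.1]{CTZ}. Under $\WW_{t,x}$, the backward equation
\begin{equation}\label{eq:bsde}
dY_s=\big(\lambda Y_s-H(X^s,Z_s)-R_s(X^s)\big)ds+Z_s\cdot dW_s,\qquad s\ge t,
\end{equation}
has a unique solution with $Y$ bounded and $Z$ square integrable on bounded intervals. It satisfies $\lambda|Y|\le M+\sup|R|$ and $Y_t=u(t,x)$. Optimal controls exist, and they are exactly those that maximize $h(X^s,Z_s,\cdot)$ almost everywhere.

By Assumption \ref{as:stand}(ii), all optimal controls have the same drift $\hat\beta$. They therefore have the same law $\QQ_{t,x}$, whose expectation we denote by $\E_{t,x}$. The solution of \eqref{eq:bsde} is obtained from Picard iterations on finite horizons, so $u$ and $\QQ$ are Borel in $(t,x)$. Conditioning \eqref{eq:bsde} and using uniqueness gives the flow property
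$$Y_s=u(s,X^s),\qquad\QQ_{t,x}(\,\cdot\,|\FF_s)=\QQ_{s,X^s}\qquad\text{a.s., for } s\geq t.$$
From a random initial history with law $\upsilon$, the optimal law is $\QQ_\upsilon=\int\QQ_{0,x}\upsilon(dx)$. Hence $\PP$ is an equilibrium exactly when $\PP=\QQ_{\mu_0}$ for $R_t=F(\cdot,\mu_t)$. In particular, the law of $X_{t+\cdot}$ under an equilibrium is again an equilibrium for each $t\ge0$.

Under $\PP^\alpha_{t,x}$, for any control $\alpha$ with drift $\beta$, equation \eqref{eq:bsde} becomes
\begin{equation}\label{eq:gap}
\begin{gathered}
dY_s=\big(\lambda Y_s-f(X^s,\alpha_s)-R_s(X^s)-\Delta_s\big)ds+Z_s\cdot(dW_s-\beta_sds),\\
\Delta_s=H(X^s,Z_s)-h(X^s,Z_s,\alpha_s)\ge m|\beta_s-\hat\beta_s|^2 .
\end{gathered}
\end{equation}
The stochastic integral is a martingale by the Burkholder-Davis-Gundy inequality, because the Girsanov density is square integrable on bounded intervals.

\subsection{Loss of memory}
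From here to the end of Section \ref{sec:asym}, Assumptions \ref{as:stand}, \ref{as:mem} and \ref{as:short} hold and $\lambda\le1$. Constants $c,C,p$ depend only on $d,M,m$ and $(w_k)$. We call $R$ \emph{admissible} if $|R|\le v(0)$ and $\var_sR_t\le2v(s)$ for all $s\ge1$ and all $t$. The flows $F(\cdot,\mu_t)$, extended by zero to $t<0$, are admissible, and so are their convex combinations. All estimates below are uniform over admissible $R$. Directly from the definitions,
\begin{equation}\label{eq:weights}
Lv(L)\le V(L)\le\eps(L)^2\quad\text{for dyadic }L,\qquad 2^kw_k\le2r_k^2 .
\end{equation}

\begin{lemma}\label{lem:doeblin}
For each $L\ge1$ there is $p_L>0$, depending only on $L,d,M$, such that the laws of $X_{|[t+1,t+1+L]}$ under $\QQ_{t,x}$ and $\QQ_{t,y}$ are at total variation distance at most $1-p_L$, for all $t,x,y$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the law of stationary Brownian motion on this interval and let $B$ be an event of the interval. The heat kernel of the torus at time $1$ is bounded below, so $\WW_{t,x}(B)\ge c\Lambda(B)$. The inverse of the Girsanov density on $\FF_{t+1+L}$ has mean at most $e^{M^2(1+L)}$ under $\WW_{t,x}$. By the Cauchy-Schwarz inequality, $\QQ_{t,x}(B)\ge c^2e^{-M^2(1+L)}\Lambda(B)^2$. Therefore $\QQ_{t,x}(B)+\QQ_{t,y}(B^c)\ge\frac12c^2e^{-M^2(1+L)}$.
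\end{proof}

We next bound the oscillation of the value uniformly in $\lambda$. The use of coupling for this purpose comes from the theory of ergodic backward equations \cite{DHT}.

\begin{lemma}\label{lem:osc}
We have $\osc u(t,\cdot)\le C$ and $\var_Lu(t,\cdot)\le CV(L)$ for all $t$ and all dyadic $L$.
\end{lemma}
\begin{proof}
Let $U=\sup_t\osc u(t,\cdot)$, which is finite. By \eqref{eq:gap} for an optimal control,
\begin{equation}\label{eq:dpp}
|u(s,x)-\E_{s,x}u(r,X^r)|\le C(r-s),\qquad s\le r .
\end{equation}
Thus $|Y_r-Y_s|\le U+C$ for $r\in[s,s+1]$. Let $\PP$ be obtained from $\WW_{t,x}$ by adding any drift bounded by $M$. Under $\PP$, the drift of $Y$ is bounded by $C(1+|Z|)$. It\^o's formula for $(Y_r-Y_s)^2$, Young's inequality and localization give $\E^\PP[\int_s^{s+1}|Z_r|^2dr|\FF_s]\le C(1+U)^2$. Hence
\begin{equation}\label{eq:energy}
\E^\PP\Big[\int_s^{s+1}(1+|Z_r|)dr\,\Big|\,\FF_s\Big]\le C(1+U).
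\end{equation}

Let $x\sim_Ly$, and take $t=0$ to simplify notation. Continue $x$ and $y$ with the same increments, to paths $X$ and $X'$. Then $X^s\sim_{L+s}X'^s$. Let $(Y,Z)$ and $(Y',Z')$ be the corresponding solutions of \eqref{eq:bsde}. Since $H$ is $M$-Lipschitz in $z$, we can write $H(X^s,Z_s)-H(X^s,Z'_s)=(Z_s-Z'_s)\cdot\tilde\beta_s$ with $|\tilde\beta|\le M$. Under the law $\tilde\PP$ with drift $\tilde\beta$,
$$Y_s-Y'_s=\E^{\tilde\PP}\Big[\int_s^\infty e^{-\lambda(r-s)}\xi_r\,dr\,\Big|\,\FF_s\Big],$$
where $\xi_r=H(X^r,Z'_r)-H(X'^r,Z'_r)+R_r(X^r)-R_r(X'^r)$. We have $|\xi_r|\le3v(L+r)(1+|Z'_r|)$, so \eqref{eq:energy} gives
\begin{equation}\label{eq:dY}
|Y_s-Y'_s|\le C(1+U)\sum_{n\ge0}e^{-\lambda n}v(L+s+n).
\end{equation}
The sum is at most $v(L)+V(L)\le2V(L)$. Therefore $\var_Lu(t,\cdot)\le C_1(1+U)V(L)$ for all $t$.

Fix a dyadic $L$ with $C_1V(L)\le\frac12$. By \eqref{eq:dpp} over a time $L+1$, Lemma \ref{lem:doeblin} and \eqref{eq:coupling},
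$$U\le C(L+1)+(1-p_L)U+\tfrac12p_L(1+U).$$
This bounds $U$, and both claims follow.
\end{proof}

The next lemma gives two bounds. The first is uniform in the horizon. The second is better when the two histories agree for much longer than both the horizon and $1/\lambda$.

\begin{lemma}\label{lem:entropy}
Let $L$ be dyadic, $x\sim_Ly$ and $\tau>0$. The relative entropy between the laws of $X_{|[t,t+\tau]}$ under $\QQ_{t,x}$ and $\QQ_{t,y}$ is at most
$$C\min\big\{V(L),\,(\tau+\lambda^{-1})v(L)\big\}.$$
The bound $CV(L)$ also holds on $[t,\infty)$.
\end{lemma}
\begin{proof}
Keep the notation of the last proof, in which now $U\le C$. Let $\alpha$ be optimal from $x$, and let $\beta,\beta'$ be the optimal drifts from $x,y$. Under the law with drift $\beta$, the process $Y-Y'$ has drift $\lambda(Y-Y')+\Delta'+\xi'$, where
\begin{align*}
\Delta'_s&=H(X'^s,Z'_s)-h(X'^s,Z'_s,\alpha_s)\ge m|b(X'^s,\alpha_s)-\beta'_s|^2,\\
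\xi'_s&=h(X'^s,Z'_s,\alpha_s)-h(X^s,Z'_s,\alpha_s)+R_s(X'^s)-R_s(X^s).
\end{align*}
Again $|\xi'_s|\le3v(L+s)(1+|Z'_s|)$. Taking expectations under this law,
$$\E\int_0^\tau\Delta'_sds\le2\|Y-Y'\|_\infty+\lambda\int_0^\tau\E|Y_s-Y'_s|ds+\E\int_0^\tau|\xi'_s|ds .$$
We apply \eqref{eq:energy} and \eqref{eq:dY}, together with $\lambda\sum_ne^{-\lambda n}\le2$. Summing or integrating $v(L+\cdot)$ bounds each term by $CV(L)$. Using $v(L+\cdot)\le v(L)$ instead bounds the three terms by $Cv(L)/\lambda$, $C\tau v(L)$ and $C(\tau+1)v(L)$. Finally, the relative entropy equals
$$\frac12\E\int_0^\tau|\beta_s-\beta'_s|^2ds\le\E\int_0^\tau\Big(\frac{\Delta'_s}m+v(0)v(L+s)\Big)ds .$$
The last claim follows by letting $\tau\to\infty$.
\end{proof}

\begin{corollary}\label{cor:overlap}
There is $p\in(0,1)$ such that the laws of $X_{|[t+1,\infty)}$ under $\QQ_{t,x}$ and $\QQ_{t,y}$ are at total variation distance at most $1-p$, for all $t,x,y$.
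\end{corollary}
\begin{proof}
Let $B$ be an event of $[t+1,\infty)$ and set $g(z)=\QQ_{t+1+L,z}(B)$. By Lemma \ref{lem:entropy} and Pinsker's inequality, we can fix a dyadic $L$, independent of $B$, with $\var_Lg\le\frac12$. The flow property, Lemma \ref{lem:doeblin} and \eqref{eq:coupling} give $|\QQ_{t,x}(B)-\QQ_{t,y}(B)|\le1-p_L/2$.
\end{proof}

\section{Gaussian concentration of optimal laws}\label{sec:conc}
We abbreviate $\|S\|_{\QQ_{t,x}}$ to $\|S\|_{t,x}$. We first show that the initial history moves the mean of a distant observable by only a small fraction of its fluctuations.

\begin{lemma}\label{lem:gapmean}
There is a nonincreasing function $\zeta$ on $[1,\infty)$, depending only on $d,M,m,(w_k)$, such that $\sum_n\zeta(\varrho^n)<\infty$ for every $\varrho>1$ and the following holds. Let $t_1\ge t_0+1$ and let $S$ be a bounded function of $X_{|[t_1,\infty)}$ with $\|S\|_{t,x}\le\sigma$ for all $t\in[t_0,t_1]$ and $x\in\CC$. Then
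$$\osc\big(x\mapsto\E_{t_0,x}S\big)\le\zeta(t_1-t_0)\,\sigma .$$
\end{lemma}
\begin{proof}
Set $\bar S_t(x)=\E_{t,x}S$ for $t\in[t_0,t_1]$. Suppose that $t\le t_1-1$ and $\bar S_t(x)-\bar S_t(y)=2r>0$. Apply Chebyshev's inequality to the event that $S$ exceeds the midpoint of these two means. Corollary \ref{cor:overlap} then gives $1-2\sigma^2/r^2\le1-p$. Hence $\osc\bar S_t\le C\sigma$ for $t\le t_1-1$.

For dyadic $L$, Lemma \ref{lem:entropy} and \eqref{eq:BG} give $\var_L\bar S_t\le C\sigma\sqrt{V(L)}$. By the flow property, Corollary \ref{cor:overlap} and \eqref{eq:coupling},
$$\osc\bar S_t\le(1-p)\osc\bar S_{t+L+1}+pC\sigma\sqrt{V(L)}\qquad\text{if }t+L+1\le t_1 .$$
Let $g=t_1-t_0$ and choose a dyadic $L\in(\sqrt g/2,\sqrt g]$. We iterate $\lfloor(g-1)/(L+1)\rfloor\ge\sqrt g-2$ times. This proves the bound with
$$\zeta(g)=C\Big((1-p)^{\sqrt g}+\sqrt{V(\sqrt g/2)}\Big).$$
The summability follows from Assumption \ref{as:short} and the monotonicity of $V$.
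\end{proof}

The recursion in the next proof follows Ibragimov's variance estimate for mixing sequences \cite{Ibragimov}. The position of the cut is chosen by averaging, as in the two-block method \cite{BCC}.

\begin{proposition}\label{prop:conc}
Let $\ell\ge1$, and let $G:[t,T]\times\CC\to\R$ be Borel. Assume that each $G_s$ has range $\ell$ and $|G_s|\le\theta(s)$, with $\theta$ bounded and Borel. Then $S=\int_t^TG_s(X^s)ds$ satisfies
$$\sup_x\|S\|_{t,x}+\osc\big(x\mapsto\E_{t,x}S\big)\le C\sqrt\ell\,\|\theta\|_{L^2(t,T)} .$$
\end{proposition}
\begin{proof}
Fix $\ell$ and $R$. For real $n>0$, let $\Gamma(n)$ be the best constant in $\|S\|_{t,x}\le\Gamma(n)\sqrt\ell\|\theta\|_{L^2}$, over all $t,x,G,\theta$ with $T-t\le n\ell$. The function $\Gamma$ is nondecreasing, and $\Gamma(n)\le\sqrt n$ by the Cauchy-Schwarz inequality.

Let $n\ge81$. Extending $G$ and $\theta$ by zero, we may assume $T-t=n\ell$. Set $g=2\ell n^{1/4}$, so that $g\le n\ell/6$. The middle third of $[t,T]$ contains at least $n\ell/(6g)$ nonoverlapping intervals of length $g$. One of them, say $[t',t'']$, carries at most a fraction $6g/(n\ell)$ of $\int\theta^2$. Write $S=S_1+S_0+S_2$ for the integrals over $[t,t']$, $[t',t'']$ and $[t'',T]$. Then
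$$|S_0|\le\sqrt g\sqrt{6g/(n\ell)}\,\|\theta\|_{L^2}\le5n^{-1/4}\sqrt\ell\,\|\theta\|_{L^2}.$$
Set $\sigma_1=\Gamma(2n/3)\sqrt\ell\|\theta\|_{L^2(t,t')}$ and $\sigma_2=\Gamma(2n/3)\sqrt\ell\|\theta\|_{L^2(t'',T)}$. Both $[t,t']$ and $[t',T]$ have length at most $2n\ell/3$. Hence $\|S_1\|_{t,x}\le\sigma_1$, and $\|S_2\|_{s,y}\le\sigma_2$ for all $s\in[t',t'']$ and $y\in\CC$.

The variable $S_2$ depends only on the path after $t''-\ell$, and $t''-\ell\ge t'+n^{1/4}$. By Lemma \ref{lem:gapmean}, $\bar S_2=\E_{t',X^{t'}}S_2$ has oscillation at most $\zeta(n^{1/4})\sigma_2$. Conditioning the exponential moment on $\FF_{t'}$ gives
\begin{align*}
\|S_1+S_2\|_{t,x}^2&\le\|S_1+\bar S_2\|_{t,x}^2+\sigma_2^2\le\big(\sigma_1+\zeta(n^{1/4})\sigma_2\big)^2+\sigma_2^2\\
&\le\big(1+\zeta(n^{1/4})\big)^2(\sigma_1^2+\sigma_2^2).
\end{align*}
We conclude that
$$\Gamma(n)\le\big(1+\zeta(n^{1/4})\big)\Gamma(2n/3)+5n^{-1/4}.$$
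Along $n_i=81(3/2)^i$, both $\zeta(n_i^{1/4})$ and $n_i^{-1/4}$ are summable. Therefore $\sup_n\Gamma(n)\le C$.

For the oscillation, the integral over $[t,t+\ell+1]$ is bounded by $\sqrt{\ell+1}\|\theta\|_{L^2}$. The remaining integral depends only on the path after $t+1$, so Lemma \ref{lem:gapmean} applies to it with $t_0=t$ and $t_1=t+1$.
\end{proof}

We will use concentration in the following dual form.

\begin{corollary}\label{cor:transport}
Let $\PP=\PP^\alpha_\upsilon$ have drift $\beta$ and flow $(\mu_s)$, and let $\QQ_{\upsilon'}$ have flow $(\mu'_s)$. Let $\hat\beta$ be the drift of $\QQ_\upsilon$. For dyadic $L$, set
\begin{equation}\label{eq:N}
\delta=d_L(\upsilon,\upsilon')+\eps(L),\qquad\HH_T=\frac12\E^\PP\int_0^T|\beta_s-\hat\beta_s|^2ds,\qquad N_T=\delta+\sqrt{\HH_T}.
\end{equation}
Then, for $G$ and $\theta$ on $[0,T]$ as in Proposition \ref{prop:conc},
\begin{align}
\int_0^T|\langle G_s,\mu_s-\mu'_s\rangle|ds&\le C\sqrt\ell\,\|\theta\|_{L^2(0,T)}\big(N_T+\one_{\ell>L}\big),\label{eq:transport}\\
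\Big(\int_0^Td_\ell(\mu_s,\mu'_s)^2ds\Big)^{1/2}&\le C\sqrt\ell\,\big(N_T+\one_{\ell>L}\big).\label{eq:window}
\end{align}
\end{corollary}
\begin{proof}
After changing the signs of the $G_s$, it suffices for \eqref{eq:transport} to bound $\E^\PP S-\E^{\QQ_{\upsilon'}}S$. Let $\sigma=C\sqrt\ell\|\theta\|_{L^2}$ be the bound of Proposition \ref{prop:conc}. Applying \eqref{eq:BG} on $\FF_T$ conditionally on $X^0$, and then Jensen's inequality, gives $|\E^\PP S-\E^{\QQ_\upsilon}S|\le\sigma\sqrt{2\HH_T}$.

The function $\bar S(x)=\E_{0,x}S$ has oscillation at most $\sigma$, which settles the case $\ell>L$. If $\ell\le L$ and $x\sim_Ly$, then $S$ is the same function of $X_{|[0,T]}$ under $\QQ_{0,x}$ and $\QQ_{0,y}$. Lemma \ref{lem:entropy} and \eqref{eq:BG} give $\var_L\bar S\le C\sigma\eps(L)$. By \eqref{eq:coupling}, $|\langle\bar S,\upsilon-\upsilon'\rangle|\le C\sigma\delta$. This proves \eqref{eq:transport}.

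Now let $\theta(s)=d_\ell(\mu_s,\mu'_s)$. Enumerate a countable algebra generating the events of $[-\ell,0]$, and let $B_s$ be its first element with $|\mu_s(B_s)-\mu'_s(B_s)|\ge\theta(s)/2$. Then \eqref{eq:transport} with $G_s=\theta(s)\one_{B_s}$ gives \eqref{eq:window}.
\end{proof}

\section{Proofs of the long time results}\label{sec:asym}

\subsection{Stability on the whole half line}
For two equilibria $\PP,\PP'$ and $t\in\R$, let $\Theta(t)$ be the total variation distance between the two laws of $X_{|[t,\infty)}$. This is a nonincreasing function of $t$.

\begin{proposition}\label{prop:stab}
There is $\lambda_0\in(0,1]$, depending only on $d,M,m,(w_k)$, such that the following holds for $\lambda\le\lambda_0$. Let $\PP,\PP'$ be equilibria with flows $(\mu_t),(\mu'_t)$. Let $\beta$ be the drift of $\PP$, and let $\beta'$ be the optimal drift against $(\mu'_t)$ from the initial law $\mu_0$. Then for every dyadic $L$,
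$$\Big(\E^\PP\int_0^\infty|\beta_t-\beta'_t|^2dt\Big)^{1/2}+\Big(\frac1L\int_0^\infty d_L(\mu_t,\mu'_t)^2dt\Big)^{1/2}+\Theta(-L)\le C\big(d_L(\mu_0,\mu'_0)+\eps(L)\big).$$
\end{proposition}
\begin{proof}
Let $R_t=F(\cdot,\mu_t)$ and $R'_t=F(\cdot,\mu'_t)$, with value functions $u$ and $u'$. Corollary \ref{cor:transport}, for the reward $R'$, applies to the pair $\PP,\PP'$. We use the quantities $\delta,\HH_T,N_T$ of \eqref{eq:N}, and set
$$D_t=u(t,\cdot)-u'(t,\cdot),\qquad\varphi(t)=\langle D_t,\mu_t-\mu'_t\rangle,\qquad N^*_T=\sup_{\tau\ge0}\frac{N_{T+\tau}}{\sqrt{1+\lambda\tau}} .$$
Lemma \ref{lem:osc} gives $|\varphi|\le C$. Since drifts are bounded, $N_{T+\tau}\le N_T+C\sqrt\tau$. Hence
\begin{equation}\label{eq:Nstar}
N_T^*\le\min\{N_T+C\lambda^{-1/2},\,N_\infty\}.
\end{equation}

\emph{Step 1: the Lasry-Lions inequality.} By \eqref{eq:gap}, the drift of $D_t(X^t)$ under $\PP$ is at least $(\lambda D_t-R_t+R'_t)(X^t)+m|\beta_t-\beta'_t|^2$. Under $\PP'$ it is at most $(\lambda D_t-R_t+R'_t)(X^t)$. We subtract the expectations and use $\langle R_t-R'_t,\mu_t-\mu'_t\rangle\le0$ to obtain
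\begin{equation}\label{eq:LL}
2m\HH_T\le\varphi(T)-\varphi(0)+\lambda\int_0^T|\varphi(t)|dt .
\end{equation}

\emph{Step 2: the difference of the rewards.} Let $\Phi^k_s=F_k(\cdot,\mu_s)-F_k(\cdot,\mu'_s)$ and $e_k(s)=w_kd_{2^k}(\mu_s,\mu'_s)$. Then $\Phi^k_s$ has range $2^k$ and $|\Phi^k_s|\le e_k(s)$. By \eqref{eq:window} and \eqref{eq:weights},
\begin{equation}\label{eq:ek}
2^{k/2}\|e_k\|_{L^2(0,T)}\le Cr_k^2\big(N_T+\one_{2^k>L}\big)\le Cr_kN_T .
\end{equation}
The last inequality uses $r_k\le r_0$ and $r_k\one_{2^k>L}\le\eps(L)\le N_T$.

\emph{Step 3: the difference of the values.} For $\vartheta\in[0,1]$, let $\E^\vartheta_{t,x}$ denote the optimal expectation for the admissible reward $R'+\vartheta(R-R')$. The corresponding value is a supremum of affine functions of $\vartheta$ with bounded slopes, and an optimal law provides a subgradient. Therefore
\begin{equation}\label{eq:envelope}
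\begin{split}
D_t(x)&=\sum_k\int_0^1\E^\vartheta_{t,x}\Big[\int_t^\infty e^{-\lambda(s-t)}\Phi^k_s(X^s)ds\Big]d\vartheta\\
&=\sum_k\int_0^1\int_0^\infty\lambda e^{-\lambda\tau}\,\E^\vartheta_{t,x}\Big[\int_t^{t+\tau}\Phi^k_s(X^s)ds\Big]d\tau\,d\vartheta .
\end{split}
\end{equation}
Write $o_0=\osc$ and $o_j=\var_{2^{j-1}}$ for $j\ge1$. Set
$$n_k(t,\tau)=\|e_k\|_{L^2(t,t+\tau)},\qquad I_j(\tau)=\min\big\{V(2^{j-1}),(\tau+\lambda^{-1})v(2^{j-1})\big\}\quad(j\ge1),$$
and $I_0=0$. Denote the last expectation in \eqref{eq:envelope} by $\bar S(x)$. We claim that
$$o_j(\bar S)\le Cn_k(t,\tau)\cdot\begin{cases}(\tau\wedge2^k)^{1/2},&k\ge j,\\ 2^{k/2}I_j(\tau)^{1/2},&k<j.\end{cases}$$
The first bound holds for $\osc\bar S$, by Proposition \ref{prop:conc} and the trivial estimate $|\bar S|\le\sqrt\tau\,n_k$. For the second, note that $2^k\le2^{j-1}$. The integral is then the same function of $X_{|[t,t+\tau]}$ for any two histories $x\sim_{2^{j-1}}y$, and we combine Proposition \ref{prop:conc}, Lemma \ref{lem:entropy} and \eqref{eq:BG}. It follows that $o_j(D_t)\le\theta_j(t)$, where
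$$\theta_j(t)=C\int_0^\infty\lambda e^{-\lambda\tau}\Big(\sum_{k\ge j}(\tau\wedge2^k)^{1/2}n_k(t,\tau)+I_j(\tau)^{1/2}\sum_{k<j}2^{k/2}n_k(t,\tau)\Big)d\tau .$$
The function $\theta_j$ is bounded and Borel.

By Fubini's Theorem and \eqref{eq:ek},
$$\|n_k(\cdot,\tau)\|_{L^2(0,T)}\le\sqrt\tau\,\|e_k\|_{L^2(0,T+\tau)}\le C\sqrt{\tau(1+\lambda\tau)}\;2^{-k/2}r_kN^*_T .$$
We also have, using \eqref{eq:weights} for the second inequality,
$$\tau\wedge2^k\le\frac{1+\lambda\tau}\lambda(1\wedge\lambda2^k),\qquad2^jI_j(\tau)\le2\,\frac{1+\lambda\tau}\lambda\,r_j^2\,(1\wedge\lambda2^j).$$
The integral $\lambda^{3/2}\int_0^\infty e^{-\lambda\tau}\sqrt\tau(1+\lambda\tau)d\tau$ does not depend on $\lambda$, and $\sum_kr_k<\infty$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:thetaj}
\lambda2^{j/2}\|\theta_j\|_{L^2(0,T)}\le CN^*_T\,\eta_j,\qquad\eta_j=\sum_{k\ge j}2^{(j-k)/2}r_k(1\wedge\lambda2^k)^{1/2}.
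\end{equation}
Exchanging the sums gives $\sum_{2^j>L}\eta_j\le C\eps(L)$ and $\sum_j\eta_j\le C\eta(\lambda)$, where
$$\eta(\lambda)=\sum_kr_k(1\wedge\lambda2^k)^{1/2}.$$
By dominated convergence, $\eta(\lambda)\to0$ as $\lambda\to0$.

\emph{Step 4: the discount term.} Fix $x_*\in\CC$. Set $D^0_t(x)=D_t(x^{[1]})-D_t(x_*)$ and $D^j_t(x)=D_t(x^{[2^j]})-D_t(x^{[2^{j-1}]})$ for $j\ge1$. By Lemma \ref{lem:osc}, $D_t=D_t(x_*)+\sum_jD^j_t$ with uniform convergence. Each $D^j_t$ has range $2^j$ and is bounded by $\theta_j(t)$. Applying \eqref{eq:transport} to each term and using \eqref{eq:thetaj}, we find
\begin{equation}\label{eq:discount}
\lambda\int_0^T|\varphi(t)|dt\le CN^*_T\sum_j\eta_j\big(N_T+\one_{2^j>L}\big)\le CN^*_T\big(\eta(\lambda)N_T+\delta\big).
\end{equation}

\emph{Step 5: absorption.} Note that $N_T^2\le2\delta^2+2\HH_T$ and $\delta\le C$. By \eqref{eq:Nstar}, \eqref{eq:LL} and \eqref{eq:discount},
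$$N_T^2\le C\eta(\lambda)N_T^2+C\lambda^{-1/2}(1+N_T).$$
If $C\eta(\lambda)\le\frac12$, this bounds $N_T$ uniformly in $T$, so $N_\infty<\infty$.

We now improve this bound. By \eqref{eq:discount}, $\varphi$ is integrable, so $\varphi(T)\to0$ along some sequence $T\to\infty$. To estimate $\varphi(0)$, use the first line of \eqref{eq:envelope}. For each $\vartheta$, apply \eqref{eq:transport} to the optimal laws for $R'+\vartheta(R-R')$ started from $\mu_0$ and from $\mu'_0$. The entropy term vanishes for this pair. Letting the horizon tend to infinity and using \eqref{eq:ek},
$$|\varphi(0)|\le C\sum_k2^{k/2}\|e_k\|_{L^2(0,\infty)}\big(\delta+\one_{2^k>L}\big)\le CN_\infty\delta .$$
Now \eqref{eq:LL} and \eqref{eq:discount}, with $N^*_T\le N_\infty$ and $\delta\le N_\infty$, give
$$N_\infty^2\le C\eta(\lambda)N_\infty^2+CN_\infty\delta .$$
We choose $\lambda_0$ so that $C\eta(\lambda_0)\le\frac12$ in both absorptions. Then $N_\infty\le C\delta$.

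This bounds the first term of the statement, and \eqref{eq:window} bounds the second. For the third, let $\QQ'$ denote optimal laws for $R'$. Pinsker's inequality gives $d_{TV}(\PP,\QQ'_{\mu_0})\le\sqrt{\HH_\infty/2}$. For an event $B$ of $[-L,\infty)$, Lemma \ref{lem:entropy} gives $\var_L(x\mapsto\QQ'_{0,x}(B))\le C\eps(L)$. By \eqref{eq:coupling}, $|\QQ'_{\mu_0}(B)-\PP'(B)|\le C\delta$.
\end{proof}

\subsection{Convergence to the invariant equilibrium}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\PP,\PP'$ be any two equilibria, let $L$ be dyadic and let $t\ge0$. We have $d_L(\mu_{t+L},\mu'_{t+L})\le\Theta(t)$. Apply Proposition \ref{prop:stab} to the equilibria shifted by $t+L$. For each $n\ge1$, it provides $t_1\in[t+L,t+(n+1)L]$ with
$$d_L(\mu_{t_1},\mu'_{t_1})\le Cn^{-1/2}\big(\Theta(t)+\eps(L)\big).$$
A second application, at time $t_1$, gives $\Theta(t_1)\le Cn^{-1/2}\Theta(t)+C\eps(L)$. Hence there is a constant $n_0$ such that $\Theta(t+n_0L)\le\frac12\Theta(t)+C\eps(L)$. By iteration,
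\begin{equation}\label{eq:iterate}
\Theta(t+in_0L)\le2^{-i}\Theta(t)+C\eps(L),\qquad i\ge0 .
\end{equation}
In particular,
\begin{equation}\label{eq:merge}
\Theta(t)\le C\big(e^{-ct/L}+\eps(L)\big),\qquad t\ge0 .
\end{equation}
Thus $\Theta(t)\to0$ uniformly over all pairs of equilibria.

(i) Take any equilibrium $\PP$, which exists by Proposition \ref{prop:wp}, and let $\PP_t$ be the law of $X_{t+\cdot}$ under $\PP$. Apply \eqref{eq:merge} to the pairs $(\PP,\PP_s)$, $s\ge0$. It shows that, for each $\ell$, the marginals of $\PP_t$ on $[-\ell,\infty)$ are Cauchy in total variation as $t\to\infty$. Their limits are consistent and define a stationary law $\bar\PP$ on $\Omega$. Let $\bar\mu$ be the law of $X^0$ under $\bar\PP$, and let $\tilde\PP$ be the equilibrium with initial law $\bar\mu$.

For dyadic $L\ge\ell$, Proposition \ref{prop:stab} bounds the distance between the marginals of $\PP_t$ and $\tilde\PP$ on $[-\ell,\infty)$ by $C(d_L(\mu_t,\bar\mu)+\eps(L))$. Letting $t\to\infty$ and then $L\to\infty$ gives $\bar\PP=\tilde\PP$. So $\bar\PP$ is an invariant equilibrium. For two invariant equilibria, $\Theta$ is constant on $\R$ and tends to zero, so they coincide.

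(ii) Take $\PP'=\bar\PP$. Proposition \ref{prop:stab} at time $t$ and the flow property give
\begin{equation}\label{eq:D}
\mathcal{D}(t)\le C\big(\Theta(t-L)+\eps(L)\big).
\end{equation}
We conclude by \eqref{eq:merge} if $t\ge L$, and by $\Theta\le1$ otherwise.

(iii) Let $\bar\gamma=(\gamma-1)/2$ and fix an integer $i\ge\bar\gamma+1$. For $t\ge in_0$, choose a dyadic $L$ with $t/2<in_0L\le t$. Then \eqref{eq:iterate} gives
$$\Theta(2t)\le2^{-\bar\gamma-1}\Theta(t)+C_\gamma t^{-\bar\gamma}.$$
By induction, $t^{\bar\gamma}\Theta(t)$ is bounded along $t=2^kin_0$, and hence for all $t\geq 0$ by monotonicity. For $t\ge2$, we conclude by \eqref{eq:D} with a dyadic $L\in(t/4,t/2]$. For $t<2$, we use (ii).
\end{proof}

\subsection{Optimality of the rate}
\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $d=1$, $A=[-1,1]$, $b(x,a)=a$ and $F=0$. Let $\sigma(x)\in[0,\infty]$ be the least $s\ge0$ such that $x$ is constant on $[-s-1,-s]$. Set
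$$\varrho(x)=(1+\sigma(x))^{-\gamma/2},\qquad f(x,a)=-\frac{a^2}2+\frac{\varrho(x)^2}2\sin\frac a{\varrho(x)},$$
where the last term is zero if $\varrho(x)=0$. Since $\partial_a^2f\le-\frac12$, Assumption \ref{as:stand} holds. If $x\sim_sy$, then either $\sigma(x)=\sigma(y)$ or both are at least $s-1$. Hence $\var_sf(\cdot,a)\le s^{-\gamma}$, and the memory is of order $\gamma$.

A controlled path is almost surely nonconstant on every interval of positive times. So the control does not affect $\sigma(X^t)$, and it is optimal to maximize $f(X^t,\cdot)$ pointwise. The invariant equilibrium is therefore stationary Brownian motion. From a constant history we have $\sigma(X^t)=t$, and the optimal drift is $\beta_t=c_*(1+t)^{-\gamma/2}$, where $c_*>0$ solves $2c_*=\cos c_*$.

Under the two laws, $\int_t^\infty\beta_sdW_s/\|\beta\|_{L^2(t,\infty)}$ is Gaussian with variance $1$ and with means $0$ and $\|\beta\|_{L^2(t,\infty)}$. The latter is a positive constant times $(1+t)^{-(\gamma-1)/2}$, which gives the lower bound.
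\end{proof}

\section{The critical game}\label{sec:critical}
In this section $d=1$, $A=[-1,1]$, $b(x,a)=a$ and $f(x,a)=-a^2/2$.

\subsection{The interaction}
Let $\kappa\ge2$ be a large dyadic number, to be fixed in Lemma \ref{lem:response}. Let $q_0,q_1,\dots$ be distinct primes, and set
$$L_j=2^j\kappa^4,\qquad\tau_j=\kappa L_j,\qquad\chi_j=\kappa^3/L_j .$$
Let $\psi(z)=z/\max(1,|z|)$ be the projection of $\mathbb{C}$ onto the unit disc. Define
$$g_j(x)=\psi\Big(\frac{2\pi q_j}{\kappa\sqrt{L_j}}\int_{-L_j}^0e^{2\pi iq_jx_s}ds\Big),\qquad G_j(x)=g_j(x)-2g_j(x^{-\tau_j}),$$
$$K(x,y)=\sum_{j\ge0}\chi_j\re\big(G_j(x)\overline{G_j(y)}\big).$$
The kernel $K$ is bounded, continuous, symmetric and positive semidefinite, so Assumption \ref{as:stand} holds. Its $j$-th term is bounded by $9\chi_j$ and has range $2^k=2\kappa L_j$ in each variable. Since $18\chi_j=36\kappa^42^{-k}$, Assumption \ref{as:mem} holds with memory of order $1$. For $c\in\T$ we have
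\begin{equation}\label{eq:equiv}
g_j(x+c)=e^{2\pi iq_jc}g_j(x),\qquad g_j(-x)=\overline{g_j(x)} .
\end{equation}
In particular, the game is invariant under rotations of the circle.

Let $\lambda\le\lambda_1:=3/\tau_0$. There is an index $j$ with
\begin{equation}\label{eq:choice}
3\le\lambda\tau_j<6 .
\end{equation}
We fix it and write $L,\tau,\chi,q,g,G$ for $L_j,\tau_j,\chi_j,q_j,g_j,G_j$.

\subsection{The response to a rotating reward}
For $\vartheta\in J:=[3\chi/8,15\chi/4]$ and $|\omega|\le3\pi/\tau$, consider the control problem with reward
\begin{equation}\label{eq:forced}
R_t(x)=\vartheta\re\big(g(x)e^{-i\omega t}\big),\qquad t\in\R .
\end{equation}

\begin{lemma}\label{lem:entrance}
There is a law $\Pi=\Pi^{\vartheta,\omega}$ on $\Omega$, with flow $(\pi_t)$, such that $\Pi=\QQ_{\pi_0}$ and
$$\langle g,\pi_t\rangle=\rho(\vartheta,\omega)e^{i\omega t},\qquad\langle G_l,\pi_t\rangle=0\quad\text{for }l\ne j,\ t\in\R .$$
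The function $\rho$ is continuous. If $\omega=0$, then $\Pi$ is stationary and $\rho$ is real. If $\omega\ne0$, then $(\pi_t)$ has period $2\pi/|\omega|$.
\end{lemma}
\begin{proof}
The rewards \eqref{eq:forced} are admissible for the weights whose only nonzero term is $w_k=15\chi/4$ at $2^k=L$. Sections \ref{sec:control} and \ref{sec:conc} apply with these weights, for which $V(L)=0$.

Let $B$ be an event of $[t_1,\infty)$. By the flow property, the intervals $[\inf_x\QQ_{t,x}(B),\sup_x\QQ_{t,x}(B)]$ shrink as $t$ decreases. By Lemma \ref{lem:gapmean}, their length is at most $\zeta(t_1-t)$ for $t\le t_1-1$. Hence, as $t\to-\infty$, the laws $\QQ_{t,x}$ converge in total variation on each half line $[t_1,\infty)$, uniformly in $(x,\vartheta,\omega)$. The limits define a law $\Pi$ that does not depend on $x$. By Lemma \ref{lem:entropy}, $y\mapsto\QQ_{0,y}(B)$ has finite range. We can therefore pass to the limit in $\QQ_{t,x}(B)=\E_{t,x}[\QQ_{0,X^0}(B)]$, which gives $\Pi=\QQ_{\pi_0}$.

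Set $\rho=\langle g,\pi_0\rangle$. For fixed $t<0$ and $x$, the map $(\vartheta,\omega)\mapsto\E_{t,x}g(X^0)$ is continuous. Indeed, inequality \eqref{eq:app} without interaction, started at time $t$, shows that the optimal law depends continuously on $(\vartheta,\omega)$ in total variation on each finite horizon. As a uniform limit of these maps, $\rho$ is continuous.

By \eqref{eq:equiv}, the control problem is preserved by the transformations
$$X\mapsto X+\frac1q,\qquad X\mapsto X_{s+\cdot}-\frac{\omega s}{2\pi q}\quad(s\in\R),$$
and by $X\mapsto-X$ if $\omega=0$. Optimal laws are unique and $\Pi$ does not depend on $x$, so these transformations preserve $\Pi$. The first one multiplies $G_l$ by $e^{2\pi iq_l/q}$, which differs from $1$ for $l\ne j$. Thus $\langle G_l,\pi_t\rangle=0$. The second gives $\langle g,\pi_t\rangle=\rho e^{i\omega t}$, and stationarity if $\omega=0$. Together they give periodicity if $\omega\neq 0$. The reflection shows that $\rho(\vartheta,0)$ is real.
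\end{proof}

\begin{lemma}\label{lem:response}
If $\kappa$ exceeds a universal constant, then $\re\rho(\vartheta,\omega)\ge\frac12$ for all $\vartheta\in J$ and $|\omega|\le3\pi/\tau$.
\end{lemma}
\begin{proof}
In this proof all constants are universal, and $O(\cdot)$ refers to the $L^2$ norm. Since $f\le0$, Lemma \ref{lem:entrance} gives
\begin{equation}\label{eq:upper}
\lambda\langle u(0,\cdot),\pi_0\rangle\le\vartheta\re\rho .
\end{equation}
We bound $u(0,x)$ from below with the control
$$\alpha_s=-\beta_0\sin(2\pi qX_s-\omega s),\qquad\beta_0=\kappa/\sqrt L\le1/\kappa .$$
Let $B$ be the Brownian motion driving the controlled state, and let $t\ge L$. Set $E_s=e^{2\pi iqX_s}$ and $\tilde E_s=E_s^2e^{-i\omega s}$, so that $2iE_s\alpha_s=\beta_0(e^{i\omega s}-\tilde E_s)$. It\^o's formula for $E$ gives
\begin{equation}\label{eq:ito}
2\pi q\int_{t-L}^tE_sds=\beta_0\int_{t-L}^t(e^{i\omega s}-\tilde E_s)ds+2i\int_{t-L}^tE_sdB_s-\frac{E_t-E_{t-L}}{\pi q}.
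\end{equation}
Similarly, $d\tilde E_s=\tilde E_s\big(4\pi iq(\alpha_sds+dB_s)-(8\pi^2q^2+i\omega)ds\big)$ shows that $\int_{t-L}^t\tilde E_sds=O(\beta_0L+\sqrt L)$. Divide \eqref{eq:ito} by $\beta_0L=\kappa\sqrt L$, and note that $|\omega|L\le3\pi/\kappa$. We obtain
$$\frac{2\pi q}{\kappa\sqrt L}\int_{t-L}^tE_sds=e^{i\omega t}+O(1/\kappa).$$
The map $\psi$ is $1$-Lipschitz and fixes $e^{i\omega t}$. Hence $\E R_t(X^t)\ge\vartheta(1-C/\kappa)$ for $t\ge L$.

For $t<L$ we use $R_t\ge-\vartheta$. This period has discounted weight $1-e^{-\lambda L}\le6/\kappa$, by \eqref{eq:choice}. The running cost of the control is at most $\beta_0^2=\chi/\kappa\le3\vartheta/\kappa$. Altogether, $\lambda u(0,x)\ge\vartheta(1-C/\kappa)$ for every $x$, and \eqref{eq:upper} concludes the proof.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:critical}}
\begin{proof}[Proof of Theorem \ref{thm:critical}]
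We look for $(\vartheta,\omega)$ such that $\Pi$ is an equilibrium. Write $y=\omega\tau$. By Lemma \ref{lem:entrance},
$$F(x,\pi_t)=\re\big(G(x)\overline{c_t}\big),\qquad c_t=\chi(2e^{-iy}-1)\rho\,e^{i\omega t}.$$
A change of the time variable in the delayed part of $G$ gives
\begin{align*}
\int_0^\infty e^{-\lambda t}F(X^t,\pi_t)dt={}&\int_0^\infty e^{-\lambda t}\re\Big(g(X^t)\,\overline{(c_t-2e^{-\lambda\tau}c_{t+\tau})}\Big)dt\\
&-2\int_0^\tau e^{-\lambda t}\re\big(g(X^{t-\tau})\overline{c_t}\big)dt .
\end{align*}
The last term depends only on the initial history, so it does not affect the optimal control. Moreover,
$$c_t-2e^{-\lambda\tau}c_{t+\tau}=\chi e^{-iy}\Psi(y)\rho\,e^{i\omega t},\qquad\Psi(y)=(2-e^{iy})(1-2e^{-\lambda\tau}e^{iy}).$$
Comparing with \eqref{eq:forced}, we see that $\Pi$ is an equilibrium as soon as
\begin{equation}\label{eq:fixed}
\vartheta e^{iy}=\chi\Psi(y)\rho(\vartheta,y/\tau)=:\Xi(\vartheta,y).
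\end{equation}

By \eqref{eq:choice}, $2e^{-\lambda\tau}\le\frac14$. Hence $\frac34\le|\Psi|\le\frac{15}4$, and each factor of $\Psi$ has argument in $[-\frac\pi6,\frac\pi6]$. By Lemma \ref{lem:response} and $|g|\le1$, we have $\frac12\le|\rho|\le1$ and $|\Arg\rho|\le\frac\pi3$. So $\Xi$ is continuous on $J\times[-3\pi,3\pi]$, with $|\Xi|\in J$ and $|\Arg\Xi|\le\frac{2\pi}3$.

(i) The function $\Xi(\cdot,0)$ is real and positive. It maps $J$ continuously into itself, so it has a fixed point. The corresponding $\Pi$ is an invariant equilibrium with $\langle g,\pi_0\rangle\ge\frac12$. Its rotations by $c\in[0,1/q)$ are invariant equilibria as well, and they are pairwise distinct by \eqref{eq:equiv}.

(ii) The map $(\vartheta,y)\mapsto(|\Xi|,2\pi+\Arg\Xi)$ sends $J\times[\pi,3\pi]$ continuously into itself. By Brouwer's Theorem it has a fixed point, which solves \eqref{eq:fixed} with $\omega>0$. The corresponding equilibrium has a periodic flow. This flow does not converge weakly, because $g$ is bounded and continuous and $\langle g,\pi_t\rangle=\rho e^{i\omega t}$ with $|\rho|\ge\frac12$.

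Finally, keep only the term $j=0$ in $K$. The memory is then finite, and the same proof applies whenever $3\le\lambda\tau_0<6$.
\end{proof}

In each of these equilibria only one scale is active. Every player then solves a problem with finite memory and forgets the initial history, as the proof of Lemma \ref{lem:entrance} shows. The multiplicity and the oscillations are produced by the interaction.

\appendix

\section{Existence and uniqueness for a given initial law}\label{app}
We use the method of continuation \cite{HP}, together with an entropy estimate of the kind used for \cite[Theorem 2.17]{CTZ}. Of the preceding proofs, only the facts of Section \ref{sec:bsde} are needed.

\begin{proof}[Proof of Proposition \ref{prop:wp}]
On the set of laws on $\Omega$ under which $X^0$ has law $\upsilon$, define
$$\mathsf{d}(\PP,\PP')^2=\int_0^\infty e^{-\lambda t}d_{TV}(\mu_t,\mu'_t)^2dt .$$
The quantity $d_{TV}(\mu_t,\mu'_t)$ is the total variation distance on $\FF_t$, so it is nondecreasing in $t$. A Cauchy sequence for $\mathsf d$ therefore converges in total variation on each $\FF_t$, and the consistent limits define a law on $\Omega$. Thus $\mathsf{d}$ is a complete metric.

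For $r\in[0,1]$ and a bounded Borel function $G$ on $[0,\infty)\times\CC$, call $(r,G)$-game the game with reward $f+rF+G_t$. Let $\PP=\PP^\alpha_\upsilon$ and $\PP'=\PP^{\alpha'}_\upsilon$ be equilibria of the $(r,G)$-game and the $(r,G')$-game. Let $\beta,\beta'$ be their drifts and $\mathcal J,\mathcal J'$ the two reward functionals. By \eqref{eq:gap}, an integration by parts and Pinsker's inequality,
$$\mathcal J'(\alpha')-\mathcal J'(\alpha)\ge m\,\E^\PP\int_0^\infty e^{-\lambda t}|\beta_t-\beta'_t|^2dt=2m\lambda\int_0^\infty e^{-\lambda t}\HH(\mu_t,\mu'_t)dt\ge4m\lambda\,\mathsf{d}(\PP,\PP')^2 .$$
Adding $\mathcal J(\alpha)-\mathcal J(\alpha')\ge0$ and using monotonicity gives
\begin{equation}\label{eq:app}
4m\lambda\,\mathsf{d}(\PP,\PP')^2\le\int_0^\infty e^{-\lambda t}\langle G_t-G'_t,\mu_t-\mu'_t\rangle dt .
\end{equation}
Taking $G=G'$ proves uniqueness.

For $r=0$ and any $G$, the optimal law is an equilibrium. Suppose that, for some $r$, the $(r,G)$-game has an equilibrium for every $G$. Let $r'\in[0,1-r]$ satisfy $r'v(0)\le m\lambda$. To a law with flow $(\nu_t)$, associate the equilibrium of the $(r,G_t+r'F(\cdot,\nu_t))$-game. We have
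$$\osc\big(F(\cdot,\nu_t)-F(\cdot,\nu'_t)\big)\le2v(0)\,d_{TV}(\nu_t,\nu'_t).$$
By \eqref{eq:app} and the Cauchy-Schwarz inequality, this map is $\frac12$-Lipschitz for $\mathsf{d}$. Its fixed point is an equilibrium of the $(r+r',G)$-game. After finitely many steps we reach $r=1$, and we take $G=0$.
\end{proof}

\end{document}
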